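\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{{\bf Var}}
\DeclareMathOperator{\kl}{kl}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\iid}{\mbox{i.i.d.\frenchspacing}}

\begin{document}

\begin{center}
{\LARGE\textbf{On the comparison of $L$-statistics in sampling\\[2mm] with and without replacement}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
We compare an $L$-statistic based on $n$ draws without replacement from a population of size $N$ with the same statistic based on $n$ independent draws. The weights and the population are arbitrary. We show that the two statistics have the same limit laws whenever $n\to\infty$ and $n\sqrt{\log n}=o(N)$, and that this condition cannot be weakened. For any sampling fraction, we extend Hoeffding's comparison of moment generating functions from sums to centered $L$-statistics, with a scale factor of the optimal order $N/(N-n)$. We also compare the variances. As a consequence, if $n/N$ stays away from one and the statistic of the independent draws is asymptotically linear in mean square, then it is asymptotically normal if and only if the finite population statistic is.
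\end{abstract}

\noindent\textbf{MSC classes:} 62E20, 62G30, 60E15

\section{Introduction and results}\label{s:1}

For independent and identically distributed (\iid{}) observations, the limit theory of linear combinations of order statistics ($L$-statistics) is well developed, see Chernoff \emph{et al.} \cite{CGJ}, Stigler \cite{S69,S73,S74}, Cs\"org\H{o} \emph{et al.} \cite{CHM} and Mason and Shorack \cite{MS}. For samples drawn without replacement, its counterparts have been proved one class of statistics at a time. Shao \cite{Sh} treated complex surveys, Chatterjee \cite{Ch} sample quantiles, \v Ciginas \cite{Ci} H\"older continuous weight functions and trimmed means, and Dey and Chaudhuri \cite{DC} quantile processes. These works require some regularity of the weights or of the population. Here we compare the two sampling schemes directly, by inequalities that hold for all weights and all populations.

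Let the $N$ units of a population carry the values $x_1\leq\dots\leq x_N$, and let $1\leq n<N$. Write $p=n/N$, $q=1-p$ and $n_*=\min\{n,N-n\}$. Let $X_1,\dots,X_n$ be a simple random sample drawn without replacement, with order statistics $X_{1:n}\leq\dots\leq X_{n:n}$. An $L$-statistic with real weights $c_1,\dots,c_n$ is
\begin{equation*}
L=\frac1n\sum_{j=1}^n c_jX_{j:n}.
\end{equation*}
We work with the wider class of statistics
\begin{equation}\label{T}
T=\sum_{j=1}^n h_j(X_{j:n}),
\end{equation}
where $h_1,\dots,h_n$ are arbitrary real functions. Given fixed $0<t_1<t_2<1$, we call $T$ \emph{trimmed} if $h_j\equiv0$ unless $t_1n<j\leq t_2n$. An asterisk refers to sampling with replacement. Thus $X_1^*,\dots,X_n^*$ are independent copies of $X_1$, and $T^*=\sum_jh_j(X_{j:n}^*)$. In asymptotic statements, the population and the functions $h_j$ may change with $n$ in any way, so that the $X_j^*$ form a triangular array. The letters $C$ and $c$ denote positive absolute constants, not always the same.

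Two kinds of comparison are classical. The first applies to every statistic: the two samples are at most $n^2/(2N)$ apart in total variation, see Freedman \cite{Fr}. Diaconis and Freedman \cite{DF} improved this for populations with few distinct values. For distinct $x_k$, however, the two samples become asymptotically singular once $n^2/N\to\infty$. The second kind applies to sums. H\'ajek \cite{Ha} reduced the limit theory of sample sums to that of independent summands, and Hoeffding \cite{Ho} proved that
\begin{equation}\label{hoeff}
\E\psi(X_1+\dots+X_n)\leq\E\psi(X_1^*+\dots+X_n^*)\quad\text{for convex }\psi,
\end{equation}
see also Ros\'en \cite{Ro}, Karlin \cite{Ka} and Bardenet and Maillard \cite{BM}. As far as we know, no comparison that is valid for all $L$-statistics and all populations has been available beyond the range $n=O(\sqrt N)$.

First, we consider small sampling fractions.

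\begin{thm}\label{t:chf}
For every population, every statistic \eqref{T} and every $\theta\in\mathbb R$,
\begin{equation}\label{chf}
\bigl|\E e^{\ii\theta T}-\E e^{\ii\theta T^*}\bigr|\leq C\,\frac nN\sqrt{\log N}.
\end{equation}
For trimmed statistics, the right-hand side can be replaced by $C(t_1,t_2)(p+1/n)$.

In particular, let $n\to\infty$ and $p\sqrt{\log n}\to0$, or only $p\to0$ in the trimmed case. Then, for any constants $a_n$ and $b_n$, the sequence $b_n(T-a_n)$ converges in distribution if and only if $b_n(T^*-a_n)$ does, and the limits are equal.
\end{thm}

\noindent No moment condition is needed, the statistic may be far from linear, and the limit need not be normal. The class \eqref{T} is a linear space, so the same conclusion holds for joint limit laws of several statistics.

The theorem also applies to resampling, where the data play the role of the population. Politis and Romano \cite{PR} showed that subsampling without replacement is consistent essentially whenever a limit law exists. For the bootstrap with resample size $n$, the same is known if $n=o(\sqrt N)$, or if the statistic is assumed to be insensitive to ties, see Bickel \emph{et al.} \cite{BGZ}. For $L$-statistics, we obtain almost the whole range $n=o(N)$ without such an assumption.

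\begin{cor}\label{c:boot}
Let $Z_1,Z_2,\dots$ be \iid{} random variables. For each $n$, let $T_n$ be a measurable statistic of the form \eqref{T}, and suppose that $b_n(T_n(Z_1,\dots,Z_n)-\vartheta)$ converges in distribution to a law $\nu$ for some $\vartheta\in\mathbb R$ and $b_n>0$. Let $T_n^*$ be computed from $n$ draws with replacement from $Z_1,\dots,Z_N$. If $n\to\infty$, $n\sqrt{\log n}=o(N)$ and $b_n/b_N\to0$, then the conditional law of $b_n(T_n^*-T_N(Z_1,\dots,Z_N))$ converges weakly to $\nu$ in probability.
\end{cor}

Second, we allow any sampling fraction. The limit laws of $T$ and $T^*$ may now differ, but the fluctuations of $T$ are still dominated by those of $T^*$.

\begin{thm}\label{t:mgf}
For every population, every statistic \eqref{T} and every $\theta\in\mathbb R$,
\begin{equation}\label{mgf}
\E\exp\{\theta(T-\E T)\}\leq\E\exp\{Cq^{-1}\theta(T^*-\E T^*)\}
\end{equation}
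and
\begin{equation}\label{var}
\Var T\leq Cq^{-3/2}\Var T^*.
\end{equation}
\end{thm}

\noindent Inequality \eqref{mgf} is the analogue of \eqref{hoeff} for exponential functions, and it is used in the same way. If $I^*$ is the Legendre transform of the logarithmic moment generating function of $T^*-\E T^*$, then
\begin{equation*}
\PP\{T-\E T\geq u\}\leq\exp\{-I^*(qu/C)\},\quad u\geq0.
\end{equation*}
Inequality \eqref{var} shows, in particular, that the covariance matrix of the order statistics $X_{j:n}$ is at most $Cq^{-3/2}$ times that of the $X_{j:n}^*$ in the positive semidefinite order. Neither theorem extends to all symmetric statistics. To see this, take distinct $x_k$ and multiply a statistic by the indicator that no value is repeated.

We now return to asymptotic normality. In \cite{Ci}, it is obtained by estimating the nonlinear part of the finite population decomposition of Bloznelis and G\"otze \cite{BG}. Inequality \eqref{var} reduces this step to the independent case. Put
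\begin{equation*}
g(x)=\E(T^*\mid X_1^*=x)-\E T^*,\qquad\sigma_1^2=\E g^2(X_1),\qquad\rho=\frac{\Var T^*}{n\sigma_1^2}-1,
\end{equation*}
assuming that $\sigma_1>0$. The relation $\rho\to0$ says that $T^*$ is asymptotically linear in mean square, which is what projection proofs such as \cite{S69,S74} establish.

\begin{thm}\label{t:clt}
Assume that $n_*\to\infty$ and $\rho=o(q^{5/2})$. Then $\Var T\sim q\Var T^*$, and $(T-\E T)/\sqrt{\Var T}$ is asymptotically standard normal if and only if, for every $\varepsilon>0$,
\begin{equation}\label{ER}
\sigma_1^{-2}\E g^2(X_1)\I\{|g(X_1)|>\varepsilon\sigma_1\sqrt{nq}\}\to0.
\end{equation}
In particular, if $n\to\infty$, $\liminf q>0$ and $\rho\to0$, then the standardized $T$ is asymptotically standard normal if and only if the standardized $T^*$ is.
\end{thm}

\noindent Here \eqref{ER} is the condition of Erd\H{o}s and R\'enyi \cite{ER}. The restriction $\liminf q>0$ is also implicit in both theorems of \cite{Ci}. They assume that $n\Var L$ is bounded away from zero, while the variance bound proved there gives $n\Var L=O(q)$.

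Finally, the conditions of Theorem \ref{t:chf} and the powers of $q$ in Theorem \ref{t:mgf} are the best possible, already for $L$-statistics.

\begin{thm}\label{t:sharp}
{\rm(i)} Let $n\to\infty$ and $p\sqrt{\log n}\not\to0$. Then, along a subsequence, there are populations, nonnegative weights and constants $a_n,b_n$ such that $b_n(L-a_n)$ and $b_n(L^*-a_n)$ converge in distribution to different limits. If $p\not\to0$, then $L$ can be taken to be the trimmed mean with any fixed $0<t_1<t_2<1$.

{\rm(ii)} There is $c>0$ such that, for every rational $q\in(0,1/2]$, each of \eqref{mgf} and \eqref{var}, with $C$ replaced by $c$, fails for some $n,N$ with $n/N=1-q$, some population and some $L$-statistic with real weights.
\end{thm}

The proofs treat $T$ as an additive functional of the counting process of the sample. We solve the backward equation of the independent scheme and evaluate the solution along the path of the dependent one. The resulting error is controlled by reading that path in both directions. The use of both time directions is borrowed from the theory of diffusions, see Lyons and Zheng \cite{LZ} for martingales and F\"ollmer \cite{Fo} for entropy.

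\section{Proofs}\label{s:2}

Let $H_k$ and $H_k^*$, $0\leq k\leq N$, be the numbers of draws that fall on the first $k$ units. Both sequences are Markov chains. With $v_k=k(N-k)/N$, we have $\E H_k=\E H_k^*=pk$ and $\Var H_k\leq\Var H_k^*=pv_k$. Since $X_{j:n}=x_l$ for the first $l$ with $H_l\geq j$,
\begin{equation}\label{add}
T=\sum_{j=1}^nh_j(x_1)+\sum_{k=1}^{N-1}\varphi_k(H_k),\qquad\varphi_k(y)=\sum_{y<j\leq n}\bigl(h_j(x_{k+1})-h_j(x_k)\bigr),
\end{equation}
and the same formula holds for $T^*$ and $H_k^*$. In the proofs of Theorems \ref{t:chf} and \ref{t:mgf}, we drop the constant term.

We pass to continuous time by marking each draw of the $k$th unit with an independent uniform point of $(k-1,k)$. Let $H(t)$ and $H^*(t)$ count the marks in $(0,t]$. The marks of the second sample are independent and uniform on $(0,N)$. Hence $H^*(t)$ is a Markov process that jumps from $y$ to $y+1$ at the rate
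\begin{equation*}
\lambda=\lambda(t,y)=\frac{n-y}{N-t}.\qquad\text{We put}\quad W=W(t,y)=\lambda\PP\{H^*(t)=y\}.
\end{equation*}
The symbol $\nabla$ denotes the forward difference in $y$. Unless stated otherwise, sums over $y$ run through $0\leq y\leq n-1$.

Fix $1\leq k\leq N-1$ and $0\leq y\leq n-1$, and let $t=k-1+s$ with $0\leq s\leq1$. We usually omit these arguments. Consider the events
\begin{equation*}
\A_0=\{H_{k-1}=H_k=y\},\quad\A_1=\{H_{k-1}=y,\,H_k=y+1\},\quad\A_2=\{H_{k-1}=y-1,\,H_k=y\},
\end{equation*}
with probabilities $\pi_0,\pi_1,\pi_2$, and let $\Pi=\pi_0+\pi_1+\pi_2$. For a function $F$ of $(H_0,\dots,H_N)$, put $\alpha_j=\E(F\mid\A_j)$, with value zero if $\pi_j=0$, and define
\begin{equation*}
V(F)=\lambda\E F\I\{H(t)=y\}=\lambda\bigl(\pi_0\alpha_0+(1-s)\pi_1\alpha_1+s\pi_2\alpha_2\bigr),\qquad r(F)=\pi_1\alpha_1-V(F).
\end{equation*}
The process $H$ leaves the level $y$ during $(k-1,k)$ exactly on $\A_1$, and it does so at a uniform time. Therefore, for bounded measurable $a$,
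\begin{equation}\label{dyn}
\E\, F\int_{k-1}^ka(t,H(t-))\bigl(dH(t)-\lambda(t,H(t))\,dt\bigr)=\int_{k-1}^k\sum_ya(t,y)\,r(F)\,dt.
\end{equation}
Theorems \ref{t:chf} and \ref{t:mgf} will follow from estimates of $r(F)$. If $\Pi=0$, then $V(F)=r(F)=0$, and we omit such terms.

Put $z=k-y$, $z'=N-k-n+y+1$ and
\begin{equation*}
\tilde\pi=\binom ky\binom{N-k}{n-1-y}\bigg/\binom Nn,\qquad\lambda_0=\frac{n-y}{N-k+1},\qquad\gamma=\frac{\tilde\pi}{\lambda_0\Pi}.
\end{equation*}
For $\Pi>0$ we have $z,z'\geq0$, and counting samples gives
\begin{equation}\label{pis}
\pi_1=\frac zk\,\tilde\pi,\qquad\pi_0=\frac zk\,\frac{z'}{n-y}\,\tilde\pi,\qquad\pi_2=\frac yk\,\frac{z'}{n-y}\,\tilde\pi.
\end{equation}
Note that $\lambda_0\leq1$, $\lambda_0\leq\lambda\leq2\lambda_0$ and $\pi_1=\lambda_0(\pi_0+\pi_1)$. If $\pi_0=0$, then only one of the three events has positive probability. If $\pi_0>0$, then
\begin{equation}\label{gam}
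\gamma=\frac{(\pi_0+\pi_1)(\pi_0+\pi_2)}{\pi_0\Pi}.
\end{equation}
Let $B=\lambda_0\Pi$, except that $B=s\lambda_0\Pi$ when $k=y=1$. Finally, put $\kappa=r(1)$ and
\begin{equation*}
\omega_k(y)=\min\Bigl\{1,\frac{|y-pk|+1}{qv_k}\Bigr\},\qquad\bar\alpha=\frac1\Pi\sum_{j=0}^2\pi_j\alpha_j,\qquad\Delta_j=\frac{\pi_0\pi_j}{\pi_0+\pi_j}(\alpha_j-\alpha_0),\quad j=1,2,
\end{equation*}
where $\Delta_j=0$ if $\pi_0=0$.

\begin{lem}\label{l:cell}
If $\Pi>0$, then
\begin{gather}
\gamma\leq1/q,\qquad\pi_1\leq B,\qquad V(1)\leq2B,\qquad B\leq Cq^{-1/2}W,\label{c1}\\
|\kappa|\leq\tilde\pi\,|y-(n-1)k/N|/v_k,\qquad|\kappa|\leq2\lambda_0\Pi\,\omega_k(y),\label{c2}\\
|r(F)-\kappa\bar\alpha|\leq3\gamma|\Delta_1|+4\lambda_0\gamma|\Delta_2|.\label{c3}
\end{gather}
\end{lem}

\begin{proof}
Since $z+z'=N-n+1$, formulas \eqref{pis} give
\begin{equation*}
(N-n+1)\tilde\pi=k\pi_1+(n-y)(\pi_0+\pi_2)\leq(N+1)\lambda_0\Pi,
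\end{equation*}
so that $\gamma\leq1/q$. The next two bounds in \eqref{c1} follow from the definitions. For the last one, let $b_m(\cdot)$ be the binomial probabilities with parameters $m$ and $u=t/N$. Then $W\geq\lambda_0b_n(y)$ and
\begin{equation*}
\PP\{H_l=y\}=b_n(y)\,b_{N-n}(l-y)/b_N(l).
\end{equation*}
Let $k\geq2$ and $l\in\{k-1,k\}$. Then $l,t\in[1,N-1]$ and $|l-t|\leq1$, so Stirling's formula gives $b_N(l)\geq c(Nu(1-u))^{-1/2}$. Also $b_{N-n}(\cdot)\leq C(qNu(1-u))^{-1/2}$. Hence $\Pi\leq Cq^{-1/2}b_n(y)$. For $k=1$, only $y=0$ and $y=1$ occur, with $\Pi=1$ and $\Pi=p$, and we use $b_n(0)\geq1/e$ and $b_n(1)\geq sp/e$.

Next, $r(F)=\sum_j\kappa_j\alpha_j$ and $\kappa=\sum_j\kappa_j$, where
\begin{equation*}
\kappa_0=-\lambda\pi_0,\qquad\kappa_1=(1-(1-s)\lambda)\pi_1,\qquad\kappa_2=-s\lambda\pi_2.
\end{equation*}
Using \eqref{pis} and $N-t=n-y+z'-s$, we find that
\begin{equation*}
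\kappa_0+\kappa_1=\frac{s(n-1-y)}{N-t}\,\pi_1\in[0,\lambda\pi_1],\qquad\kappa=\frac{s\tilde\pi\,((n-1)k-Ny)}{k(N-t)}.
\end{equation*}
This proves the first bound in \eqref{c2}. The second follows from it, from $\tilde\pi\leq\lambda_0\Pi/q$, and from $|\kappa|\leq\max\{\pi_1,V(1)\}\leq2\lambda_0\Pi$.

If $\pi_0=0$, then $r(F)=\kappa\bar\alpha$. Otherwise, put $e_j=\kappa_j-\kappa\pi_j/\Pi$. These numbers add up to zero, so $r(F)-\kappa\bar\alpha=e_1(\alpha_1-\alpha_0)+e_2(\alpha_2-\alpha_0)$. Since $0\leq\kappa_1\leq\pi_1$,
\begin{align*}
\Pi|e_1|&=|\kappa_1(\pi_0+\pi_2)-(\kappa_0+\kappa_2)\pi_1|\leq3\pi_1(\pi_0+\pi_2),\\
\Pi|e_2|&=|\kappa_2(\pi_0+\pi_1)-(\kappa_0+\kappa_1)\pi_2|\leq4\lambda_0\pi_2(\pi_0+\pi_1).
\end{align*}
Together with \eqref{gam}, this gives \eqref{c3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:chf}]
We may assume that $\theta=1$ and $p\leq1/4$. We show that, if $1\leq m\leq N/2$ and $\varphi_k\equiv0$ for $k\notin[m,N-m]$, then
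\begin{equation}\label{chfm}
|\E e^{\ii T}-\E e^{\ii T^*}|\leq Cp\sqrt{\log(N/m)}.
\end{equation}
The case $m=1$ is \eqref{chf}.

First, we express the difference through $r$. Define
\begin{equation*}
G(t,y)=\E\Bigl(\exp\Bigl\{\ii\sum_{k>t}\varphi_k(H_k^*)\Bigr\}\Bigm|H^*(t)=y\Bigr),\qquad a=\nabla G.
\end{equation*}
Between integers, $G$ satisfies the backward equation $\partial_tG=-\lambda a$, and $G(k-,y)=e^{\ii\varphi_k(y)}G(k,y)$. Thus $G(t,H^*(t))$ is a martingale between integers, and its modulus does not change at integers. The function $\E|G(t,H^*(t))|^2$ is therefore continuous, takes values in $[0,1]$ and has derivative $\sum_yW|a|^2$. Hence
\begin{equation}\label{en1}
\int_0^{N-1}\sum_yW|a|^2\,dt\leq1.
\end{equation}
Put $F_k=\exp\{\ii\sum_{l\leq k}\varphi_l(H_l)\}$ and $Y_k=F_kG(k,H_k)$. Then $Y_{N-m}=e^{\ii T}$. The variable $Y_m$ is a function of $H_m$ bounded by one, and the same function of $H_m^*$ has mean $\E e^{\ii T^*}$. The laws of $H_m$ and $H_m^*$ are at $\ell^1$-distance at most $4p$, by Theorem 4 of \cite{DF}. So $|\E Y_m-\E e^{\ii T^*}|\leq4p$. By the backward equation, $\E(Y_k-Y_{k-1})$ is the left-hand side of \eqref{dyn} with $F=F_{k-1}$. The Cauchy--Schwarz inequality and \eqref{en1} now give
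\begin{equation}\label{duh}
|\E e^{\ii T}-\E e^{\ii T^*}|\leq4p+\Bigl(\sum_{k=m+1}^{N-m}\int_{k-1}^k\sum_y\frac{|r(F_{k-1})|^2}{W}\,dt\Bigr)^{1/2}.
\end{equation}

Second, we estimate the sum. Let $\beta_k(y)=\E(F_k\mid H_k=y)$, with value zero outside the support of $H_k$. Then $|\beta_k|\leq1$. Write $\delta_k(y)=\beta_{k-1}(y)-\beta_{k-1}(y-1)$. For $F=F_{k-1}$, the Markov property gives $\alpha_0=\alpha_1=\beta_{k-1}(y)$ and $\alpha_2=\beta_{k-1}(y-1)$ on events of positive probability. Hence
\begin{equation*}
r(F_{k-1})=\kappa\beta_{k-1}(y)+s\lambda\pi_2\delta_k(y).
\end{equation*}
The Markov property also gives $|\beta_k(H_k)|=|\E(\beta_{k-1}(H_{k-1})\mid H_k)|$. Therefore
\begin{equation}\label{en2}
\sum_{k=1}^{N-1}\sum_y\frac{\pi_0\pi_2}{\pi_0+\pi_2}|\delta_k(y)|^2\leq\sum_{k=1}^{N-1}\bigl(\E|\beta_{k-1}(H_{k-1})|^2-\E|\beta_k(H_k)|^2\bigr)\leq1,
\end{equation}
where $0/0=0$. In \eqref{duh} we have $k\geq2$ and $q\geq3/4$, so \eqref{c1} yields $W\geq c\lambda_0\Pi$ and $W\geq c\tilde\pi$. As a function of $y$, $\tilde\pi$ is $n/(N-n+1)$ times a hypergeometric law with mean $(n-1)k/N$ and variance at most $pv_k$. By \eqref{c2},
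\begin{equation*}
\sum_y\kappa^2/W\leq Cp^2/v_k.
\end{equation*}
For the other part of $r(F_{k-1})$, we may assume that $\pi_2>0$, and then
\begin{equation}\label{two}
\frac{(\lambda\pi_2)^2}W\leq\frac{C\lambda_0\pi_2^2}{\pi_0+\pi_2}=C\lambda_0\Bigl(\frac yk\Bigr)^2\PP\{H_k=y\}.
\end{equation}
Write $d=y-pk$, so that $n-y=p(N-k)-d$.

If $-p(N-k)\leq d\leq pk$, then $\lambda_0\leq2p$ and $\pi_2/\pi_0=y/(k-y)\leq4p$. Thus \eqref{two} is at most $Cp^2\pi_0\pi_2/(\pi_0+\pi_2)$. By \eqref{en2}, these terms contribute at most $Cp^2$ in total.

If $d>pk$, then $\lambda_0\leq p$ and $y/k\leq2d/k$. If $d<-p(N-k)$, then $y/k\leq p$ and $\lambda_0\leq2d^2/(p(N-k)^2)$. In both cases, $\lambda_0(y/k)^2\leq4pd^2/v_k^2$. Since $|\delta_k|\leq2$ and $\Var H_k\leq pv_k$, these terms contribute at most $Cp^2/v_k$ for each $k$. As $\sum_{k=m}^{N-m}1/v_k\leq C\log(N/m)$, we obtain \eqref{chfm}.

Now let $T$ be trimmed. Put $\eta=\min\{t_1,1-t_2\}/2$ and $m=\lfloor\eta N\rfloor$. We may assume that $n\geq2/\eta$. By Chebyshev's inequality, $H_m\leq t_1n$ and $H_{N-m}\geq t_2n$ with probability at least $1-C/(\eta^2n)$, and the same is true for $H^*$. On this event, $\varphi_k(H_k)=\varphi_k(0)$ for $k<m$, and $\varphi_k(H_k)=0$ for $k>N-m$. Applying \eqref{chfm} to the remaining terms of \eqref{add}, we get the bound $C(t_1,t_2)(p+1/n)$.

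The last assertion follows from L\'evy's continuity theorem, because $p\sqrt{\log N}\leq p\sqrt{\log n}+p\sqrt{\log(1/p)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:boot}]
For draws without replacement, the assertion is Theorem 2.1 of \cite{PR}, which requires only the existence of $\nu$, together with $n\to\infty$, $n/N\to0$ and $b_n/b_N\to0$. Every subsequence has a further subsequence along which this weak convergence is almost sure. Along it, we apply Theorem \ref{t:chf} conditionally on the data.
\end{proof}

For Theorem \ref{t:mgf}, we need an entropy bound for $r$. It rests on the following weighted Poincar\'e inequality.

\begin{lem}\label{l:poin}
Let $1\leq k\leq N-1$, and let $\xi$ be a real function with $\E\xi^2(H_k)\leq2\Var\xi(H_k)$. Then
\begin{equation*}
\E\omega_k^2(H_k)\xi^2(H_k)\leq Cq^{-1}\E\Var(\xi(H_k)\mid H_{k-1}).
\end{equation*}
\end{lem}

\begin{proof}
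Inside expectations, all functions are evaluated at $H_k$. Put $\sigma^2=qv_k$, $d(y)=y-pk$ and
\begin{equation*}
u_+(y)=(k-y)(n-y)/N,\qquad u_-(y)=y(N-k-n+y)/N.
\end{equation*}
Then $u_--u_+=d$, and expanding in powers of $d$ shows that $u_\pm\leq\sigma^2+2|d|$. Moreover,
\begin{equation*}
w(y):=\PP\{H_k=y\}u_+(y)=\PP\{H_k=y+1\}u_-(y+1).
\end{equation*}
Let $\mathcal D=\sum_yw(y)(\nabla\xi(y))^2$. We have
\begin{equation}\label{dir}
\Var\xi\leq\mathcal D=\frac{k(N-k+1)}N\E\Var(\xi\mid H_{k-1})\leq2v_k\E\Var(\xi\mid H_{k-1}).
\end{equation}
The equality holds because $\E\Var(\xi\mid H_{k-1})=\sum_y\lambda_0\pi_0(\nabla\xi)^2$. The first inequality is the spectral gap bound for the Bernoulli--Laplace chain \cite{DS}, and also a case of inequality (9) of \cite{Ci}. Indeed, the birth and death generator with rates $u_\pm$ acts triangularly on polynomials, with eigenvalue $-l(N+1-l)/N$ in degree $l$.

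Let $\chi=\max\{-1,\min\{1,d/\sigma^2\}\}$ and $J=\E d\chi\xi^2$. Summation by parts gives
\begin{equation*}
J=\sum_yw\,\nabla(\chi\xi^2)=\sum_yw(y)\Bigl[\bigl((\chi\xi)(y)+(\chi\xi)(y+1)\bigr)\nabla\xi(y)+\xi(y)\xi(y+1)\nabla\chi(y)\Bigr].
\end{equation*}
Both $\sigma^2\chi^2$ and $|d|\chi^2$ are at most $d\chi$, so $u_\pm\chi^2\leq3d\chi$. By the Cauchy--Schwarz inequality, the first part of the sum is at most $\sqrt{12J\mathcal D}$. Next, $0\leq\nabla\chi\leq\min\{2,\sigma^{-2}\}$. If $\nabla\chi(y)\neq0$, then $|d|\leq\sigma^2+1$ at $y$ and $y+1$, so that $u_\pm\leq3\sigma^2+2$ there. The second part is therefore at most $7\E\xi^2\leq14\mathcal D$. It follows that $J\leq C\mathcal D$. Finally, $\omega_k^2\leq2\chi^2+2\sigma^{-2}$, whence
\begin{equation*}
\E\omega_k^2\xi^2\leq2\sigma^{-2}(J+\E\xi^2)\leq C\mathcal D/(qv_k).
\end{equation*}
It remains to apply \eqref{dir}.
\end{proof}

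For $b>0$, put $\ell(b,r)=|r|\log(1+|r|/b)$. This function is homogeneous of degree one, decreases in $b$, increases in $|r|$, and satisfies $\ell(b,r)\leq r^2/b$. For $M\geq1$,
\begin{equation}\label{ell}
\ell(b,Mr)\leq M^2\ell(b,r),\qquad\ell(b/M,r)\leq\min\{M\ell(b,r),\ \ell(b,r)+|r|\log M\}.
\end{equation}
For $u\geq0$, put $\kl(u,b)=u\log(u/b)-u+b$. We shall use the elementary inequalities
\begin{equation}\label{kl}
\tfrac12\ell(b,u-b)\leq\kl(u,b)\leq2\ell(b,u-b),\qquad(\sqrt u-\sqrt b)^2\leq\kl(u,b).
\end{equation}

\begin{lem}\label{l:ent}
Let $f>0$ be a function of $(H_0,\dots,H_N)$ with $\E f=1$. Then
\begin{equation*}
\int_0^{N-1}\sum_y\ell\bigl(V(f)+B,\,r(f-1)\bigr)\,dt\leq Cq^{-1}\E f\log f.
\end{equation*}
\end{lem}

\begin{proof}
Put $f_k=\E(f\mid H_k)$, $f_{k-1,k}=\E(f\mid H_{k-1},H_k)$ and
\begin{equation*}
K_1(k)=\E\kl(f_{k-1,k},f_{k-1}),\qquad K_2(k)=\E\kl(f_{k-1,k},f_k).
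\end{equation*}
By the Markov property, $\hat f=\prod_{k=1}^Nf_{k-1,k}/f_{k-1}$ has mean one. Since $f_0=f_N=1$, we obtain
\begin{equation}\label{chain}
\sum_{k=1}^NK_1(k)=\sum_{k=1}^NK_2(k)=\E f\log\hat f\leq\E f\log f.
\end{equation}
Thus it suffices to bound the integral over $(k-1,k)$ by $Cq^{-1}(K_1(k)+K_2(k))$. Let $\alpha_j$, $\bar\alpha$ and $\Delta_j$ correspond to $F=f$, and put
\begin{equation*}
U=\lambda_0\Pi(1+\bar\alpha),\qquad R=2\lambda_0\Pi\,\omega_k(y)|\bar\alpha-1|+3\gamma|\Delta_1|+4\lambda_0\gamma|\Delta_2|.
\end{equation*}
These quantities do not depend on $s$, and $|r(f-1)|\leq R$ by Lemma \ref{l:cell}.

First, we show that
\begin{equation}\label{sint}
\int_0^1\ell\bigl(V(f)+B,\,r(f-1)\bigr)\,ds\leq C\ell(U,R).
\end{equation}
If $k=y=1$, then $\Pi=\pi_2$ and $V(f)+B\geq sU$. Also $|\kappa|=s\lambda\Pi$ is at most $s$ times its value at $s=1$, so $|r(f-1)|\leq sR$. Here \eqref{sint} follows by homogeneity. In all other cases,
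\begin{equation}\label{low}
V(f)+B\geq\min\{s,1-s\}\,U.
\end{equation}
If $\bar\alpha\leq2$, then $B\geq U/3$, and \eqref{sint} follows from \eqref{ell}. Let $\bar\alpha>2$. Then $|r(f)|\leq2R$ by Lemma \ref{l:cell}, so $V(f)=\pi_1\alpha_1-r(f)$ varies by at most $4R$ as $s$ changes. If $R\leq U/16$, then \eqref{low} at $s=1/2$ shows that $V(f)+B\geq U/4$ for all $s$, which again gives \eqref{sint}. If $R>U/16$, then $R\leq C\ell(U,R)$, and by \eqref{low} and \eqref{ell} the integrand is at most $\ell(U,R)-R\log\min\{s,1-s\}$. This proves \eqref{sint}.

Second, we bound $\sum_y\ell(U,R)$. By \eqref{ell}, the three terms of $R$ can be treated separately. For the last two, we may assume that $\pi_0>0$. Put $\mu_j=(\pi_0\alpha_0+\pi_j\alpha_j)/(\pi_0+\pi_j)$. Then $f_{k-1}=\mu_1$ on $\A_0\cup\A_1$, $f_k=\mu_2$ on $\A_0\cup\A_2$, and $f_{k-1,k}=\alpha_j$ on $\A_j$. Also $|\Delta_j|=\pi_0|\alpha_0-\mu_j|=\pi_j|\alpha_j-\mu_j|$. Hence, by \eqref{kl},
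\begin{equation*}
\sum_y\ell\bigl(\min\{\pi_0,\pi_1\}\mu_1,\Delta_1\bigr)\leq2K_1(k),\qquad\sum_y\ell(\pi_0\mu_2,\Delta_2)\leq2K_2(k).
\end{equation*}
We have $\Pi\bar\alpha\geq(\pi_0+\pi_j)\mu_j$, and \eqref{gam} gives $\gamma\leq(\pi_0+\pi_j)/\pi_0$. Therefore $U\geq\lambda_0\gamma\pi_0\mu_j$ for $j=1,2$. Using homogeneity, $\gamma\leq1/q$, $\lambda_0\leq1$ and $\lambda_0\pi_0\geq\min\{\pi_0,\pi_1\}/2$, we get
\begin{equation*}
\sum_y\ell(U,\gamma\Delta_1)\leq4q^{-1}K_1(k),\qquad\sum_y\ell(U,\lambda_0\gamma\Delta_2)\leq2q^{-1}K_2(k).
\end{equation*}
For the first term of $R$, the convexity of $(\sqrt u-1)^2$ gives
\begin{equation*}
\ell\bigl(U,\lambda_0\Pi\,\omega_k(y)(\bar\alpha-1)\bigr)\leq\Pi\,\omega_k^2(y)\frac{(\bar\alpha-1)^2}{1+\bar\alpha}\leq2\omega_k^2(y)\sum_{j=0}^2\pi_j(\sqrt{\alpha_j}-1)^2.
\end{equation*}
On each $\A_j$ we have $\omega_k(y)\leq2\omega_k(H_k)$, and every sample belongs to $\A_0\cup\A_1\cup\A_2$ for at most two values of $y$. So the sum over $y$ is at most
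\begin{equation*}
16\E\omega_k^2(H_k)\bigl(\sqrt{f_{k-1,k}}-1\bigr)^2\leq32K_2(k)+32\E\omega_k^2(H_k)\bigl(\sqrt{f_k}-1\bigr)^2.
\end{equation*}
Lemma \ref{l:poin} applies to $\xi(H_k)=\sqrt{f_k}-1$, since $\E\xi^2=2(1-\E\sqrt{f_k})\leq2\Var\sqrt{f_k}$. Finally, by \eqref{kl},
\begin{equation*}
\E\Var\bigl(\sqrt{f_k}\mid H_{k-1}\bigr)\leq\E\bigl(\sqrt{f_k}-\sqrt{f_{k-1}}\bigr)^2\leq2K_1(k)+2K_2(k).
\end{equation*}
Collecting these bounds and using \eqref{chain}, we complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mgf}]
All integrals are over $(0,N-1)$. Put $\zeta(u)=e^u-1-u$ and
\begin{equation*}
G(t,y)=\log\E\Bigl(\exp\Bigl\{\sum_{k>t}\varphi_k(H_k^*)\Bigr\}\Bigm|H^*(t)=y\Bigr),\qquad a=\nabla G.
\end{equation*}
The backward equation now reads $\partial_tG=-\lambda(e^a-1)$. Also $G(k-,y)=\varphi_k(y)+G(k,y)$, $G(0,0)=\log\E e^{T^*}$ and $G(N-1,y)=0$. Adding up the changes of $G(t,H(t))$, we obtain the pathwise identity
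\begin{equation}\label{path}
T-\log\E e^{T^*}=\int a\,(dH-\lambda\,dt)-\int\zeta(a)\lambda\,dt,
\end{equation}
where $a$ and $\lambda$ are evaluated at $(t,H(t-))$. The same identity holds for $T^*$ and $H^*$, and there the first integral has mean zero. Hence
\begin{equation}\label{star}
\log\E e^{T^*-\E T^*}=\int\sum_y\zeta(a)W\,dt.
\end{equation}

Let $\varepsilon=cq$, where $c$ is small, and put $f=e^{\varepsilon T}/\E e^{\varepsilon T}$ and $D=\E f\log f$. Then
\begin{equation*}
\log\E e^{\varepsilon(T-\E T)}=\varepsilon\E(f-1)T-D.
\end{equation*}
We multiply \eqref{path} by $f-1$ and take expectations. By \eqref{dyn} and \eqref{star},
\begin{multline}\label{diff}
\log\E e^{\varepsilon(T-\E T)}-\log\E e^{T^*-\E T^*}\\
=\int\sum_y\Bigl[\varepsilon a\,r(f-1)-\zeta(a)\bigl(W+\varepsilon V(f)-\varepsilon V(1)\bigr)\Bigr]dt-D.
\end{multline}
Terms with $\Pi=0$ are nonpositive. For the others, write $r=r(f-1)$ and $b=V(f)+B$. If $c$ is small enough, then \eqref{c1} gives $W\geq3\varepsilon B\geq\varepsilon(V(1)+B)$. So the expression in square brackets is at most $\varepsilon(ar-\zeta(a)b)$. Furthermore,
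\begin{equation*}
b+r=\E f\I_{\A_1}+V(1)+B-\pi_1\geq0,
\end{equation*}
and therefore $\sup_u(ur-\zeta(u)b)=\kl(b+r,b)\leq2\ell(b,r)$. By Lemma \ref{l:ent}, the right-hand side of \eqref{diff} is at most $(C\varepsilon/q-1)D$, which is nonpositive for small $c$. Applying this conclusion to the statistic $\theta T/\varepsilon$, we get \eqref{mgf}.

To prove \eqref{var}, put $F=T-\E T$ and apply Lemma \ref{l:ent} to $f=1+\eta F$. Divide by $\eta^2$ and let $\eta\to0$. Fatou's lemma and \eqref{c1} give
\begin{equation*}
\int\sum_y\frac{r^2(F)}W\,dt\leq Cq^{-1/2}\int\sum_y\frac{r^2(F)}{V(1)+B}\,dt\leq Cq^{-3/2}\Var T.
\end{equation*}
Now redefine $G(t,y)=\E(\sum_{k>t}\varphi_k(H_k^*)\mid H^*(t)=y)$ and $a=\nabla G$. As above, $T-\E T^*=\int a\,(dH-\lambda\,dt)$ pathwise. The same identity for $H^*$ is the martingale representation of $T^*$, so $\Var T^*=\int\sum_yWa^2\,dt$. By \eqref{dyn} and the Cauchy--Schwarz inequality,
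\begin{equation*}
\Var T=\E F(T-\E T^*)=\int\sum_ya\,r(F)\,dt\leq\bigl(Cq^{-3/2}\Var T^*\Var T\bigr)^{1/2}.
\end{equation*}
This is \eqref{var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}]
Let $S=\sum_{j=1}^ng(X_j)$. The statistic $T-S$ has the form \eqref{T}, with the functions $h_j-g$. Since $S^*$ is the orthogonal projection of $T^*-\E T^*$ onto sums of functions of single observations, $\Var(T^*-S^*)=\rho n\sigma_1^2$. Also $\Var S=nq\sigma_1^2N/(N-1)$. By \eqref{var},
\begin{equation*}
\Var(T-S)/\Var S\leq C\rho q^{-5/2}\to0.
\end{equation*}
Thus $\Var T\sim\Var S\sim q\Var T^*$, and the standardized $T$ and $S$ have the same limit laws. For $n_*\to\infty$, condition \eqref{ER} is sufficient \cite{ER} and necessary \cite{Ha} for the standardized $S$ to be asymptotically standard normal. If $\liminf q>0$, then \eqref{ER} is equivalent to the Lindeberg condition for $S^*$. By the Lindeberg--Feller theorem and $\rho\to0$, the latter holds if and only if the standardized $T^*$ is asymptotically standard normal.
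\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(i) Suppose first that $p\to p_0>0$ along a subsequence. Let the population consist of $k=\lfloor N(t_1+t_2)/2\rfloor$ zeros and $N-k$ ones. With probability tending to one, the two trimmed means are the same nonconstant affine function of $H_k$ and $H_k^*$, respectively. After centering by $pk$ and division by $\sqrt{pv_k}$, these counts have centered normal limits with variances $1-p_0$ and $1$.

It remains to consider a subsequence along which $p\to0$ and $p\sqrt{\log n}\geq\eta>0$. Put $K=\lfloor\eta^2/(4p^2)\rfloor$, so that $4^K\leq\sqrt n$ and $p\sqrt K\to\eta/2$. For $1\leq l\leq K$, let
\begin{equation*}
k_l=\lfloor4^{-l}N\rfloor,\qquad j_l=\bigl\lceil pk_l+\sqrt{pv_{k_l}}\,\bigr\rceil.
\end{equation*}
Take $x_k=\#\{l:k_l<k\}$ and
\begin{equation*}
L=\sum_{l=1}^KX_{j_l:n}=\sum_{l,l'}\I\{H_{k_l}<j_{l'}\}.
\end{equation*}
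By Chebyshev's inequality, $pk_l/2<H_{k_l}<2pk_l$ for all $l$ with probability tending to one, and the same holds for $H^*$. On this event, for large $n$, we have $L=\binom K2+T$, where $T=\sum_l\I\{H_{k_l}<j_l\}$ is a statistic of the form \eqref{T}. Let $\Phi$ be the standard normal distribution function. The Berry--Esseen bounds for binomial and hypergeometric laws (see H\"oglund \cite{Hg}) give
\begin{equation*}
K^{-1/2}(\E T-\E T^*)=K^{1/2}\bigl(\Phi(q^{-1/2})-\Phi(1)+O(n^{-1/4})\bigr)\to\eta\Phi'(1)/4>0.
\end{equation*}
The maximal correlation between two vectors formed from \iid{} pairs equals that of a single pair, see Witsenhausen \cite{Wi}. So any functions of $H_{k_l}^*$ and $H_{k_{l'}}^*$ have correlation at most $C2^{-|l-l'|}$. Hence $\Var T^*\leq CK$, and $\Var T\leq CK$ by \eqref{var}. Both $K^{-1/2}(T-\E T^*)$ and $K^{-1/2}(T^*-\E T^*)$ are thus bounded in mean square. Along a further subsequence, they converge to laws with different means.

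(ii) Fix $q$, an integer $w\geq1$ and $\delta\in\{0,1/2\}$. Let $n=pN$ and $N$ tend to infinity through even integers. Put
\begin{equation*}
\Gamma(y)=((-1)^y-\delta)\I\{1\leq y\leq4w\},\qquad L=\sum_{l=1}^w\Gamma(H_{N/2+2l}-n/2).
\end{equation*}
By \eqref{add}, for large $n$ this is the $L$-statistic with
\begin{equation*}
x_k=\#\{1\leq l\leq w:N/2+2l<k\},\qquad c_j=n\bigl(\Gamma(j-1-n/2)-\Gamma(j-n/2)\bigr).
\end{equation*}
Let $S_l$ be a random walk with binomial $(2,p)$ steps, and $S_l^*$ a random walk with Poisson steps of mean $2p$. For $y\in\mathbb Z$, put $Q_y=\sum_{l=1}^w\Gamma(y+S_l)$, and define $Q_y^*$ in the same way. We condition on $H_{N/2}-n/2=y$, respectively on $H^*_{N/2}-n/2=y$, and use the local limit theorem. For every function $\psi$ with $\psi(0)=0$, this gives
\begin{equation}\label{loc}
\sqrt{\pi n/2}\,\E\psi(L)\to q^{-1/2}\sum_{y\in\mathbb Z}\E\psi(Q_y),\qquad\sqrt{\pi n/2}\,\E\psi(L^*)\to\sum_{y\in\mathbb Z}\E\psi(Q_y^*).
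\end{equation}
The convergence is dominated. Indeed, terms with $y>4w$ vanish, while for $y<0$ a nonzero value requires more than $|y|$ draws among $2w$ units, which has conditional probability $O(y^{-2})$ uniformly in $n$. In particular, $\E L=O(n^{-1/2})$, so
\begin{equation}\label{loc2}
\Var L=\E L^2+O(1/n),\qquad\E e^{\theta(L-\E L)}=1+\E\zeta(\theta L)+O(1/n),
\end{equation}
and the same holds for $L^*$.

For \eqref{var}, take $\delta=0$ and $w=\lceil1/q\rceil$. With probability $p^{2w}\geq c$, we have $S_l=2l$ for all $l\leq w$, and then $|Q_y|=w$ for $0\leq y\leq2w$. So $\sum_y\E Q_y^2\geq cw^3$. On the other hand, let $P_m$ be the Poisson law with mean $2pm$, and let $\Lambda(u)=\max\{4w-|u|,0\}$. Then
\begin{equation*}
\sum_{y\in\mathbb Z}\E(Q_y^*)^2=\sum_{l,l'=1}^w\sum_{u\in\mathbb Z}(-1)^u\Lambda(u)P_{|l-l'|}(u).
\end{equation*}
Writing $P_m$ as a convolution of three equal factors, we get $\|\nabla^3P_m\|_1\leq C(1+m)^{-3/2}$. After three summations by parts, the inner sum is at most $\|\nabla^3(\Lambda P_m)\|_1\leq C(w(1+m)^{-3/2}+1)$, where $m=|l-l'|$. Hence $\sum_y\E(Q_y^*)^2\leq Cw^2$. By \eqref{loc} and \eqref{loc2}, $\Var L/\Var L^*\geq cq^{-3/2}$ for large $N$.

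For \eqref{mgf}, take $\delta=1/2$ and $\theta=8q$. Since $p^2\geq e^{-3q}$,
\begin{equation}\label{big}
\sum_{y\in\mathbb Z}\E\zeta(\theta Q_y)\geq\E\zeta(\theta Q_0)\geq e^{-3qw}\zeta(4qw),
\end{equation}
which grows exponentially in $w$. We claim that
\begin{equation}\label{small}
\sum_{y\in\mathbb Z}\E\zeta(Q_y^*/2)\leq Cw^3.
\end{equation}
Given the past, $(-1)^{y+S_j^*}$ has mean at most $e^{-4p}\leq e^{-2}$. So the conditional mean of $E_j=\exp\{(-1)^{y+S_j^*}/2-1/4\}$ is at most
\begin{equation*}
e^{-1/4}\bigl(\cosh(1/2)+e^{-2}\sinh(1/2)\bigr)<1.
\end{equation*}
The walk is nondecreasing, so the indices $j$ with $y+S_j^*\in[1,4w]$ form an interval. Consequently,
\begin{equation*}
\zeta(Q_y^*/2)\leq\sum_{l=1}^w\I\{1\leq y+S_l^*\leq4w\}\Bigl(w+\sum_{l'=l}^wE_l\cdots E_{l'}\Bigr).
\end{equation*}
Given $S_l^*$, each product has mean at most $e^{1/4}$. For each $l$, the indicators add up to $4w$ over $y\in\mathbb Z$. This proves \eqref{small}. Choose $w$ so large that the right-hand side of \eqref{big} exceeds that of \eqref{small}. Then \eqref{loc} and \eqref{loc2} show that, for large $N$,
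\begin{equation*}
\E e^{8q(L-\E L)}>\E e^{(L^*-\E L^*)/2}.
\end{equation*}
Thus \eqref{mgf} fails for every $0<C\leq1/16$.
\end{proof}

\end{document}
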